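# A CHARACTERIZATION OF NEUTRAL TO THE RIGHT PRIORS VIA THE PROBABILITY OF A RECORD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Muliere characterized neutral to the right priors by a sufficientness postulate on the whole predictive law. We consider only the probability that the next observation is a new minimum, and ask only that the influence of the early minima on it decay faster than geometrically. Among discrete priors that leave no random gaps in the support, this characterizes neutrality to the right. The same holds on the half-line if, in addition, the record probabilities have right limits. None of these conditions can be dropped, and no fixed geometric rate is enough. Imposed on times censored by an independent continuous variable with full support, the postulate characterizes all neutral to the right priors with no side condition. Finally, an exchangeable sequence has independent record indicators exactly when its ranks are distributed as under a homogeneous neutral to the right prior.

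*AMS subject classifications.* 62F15, 60G09, 60G70.
*Key words and phrases.* Exchangeability, neutral to the right process, prediction, records.

## 1. Introduction.

Throughout, $X_1,X_2,\dots$ is an infinite exchangeable sequence with values in $(0,\infty)$. Its terms are conditionally iid given a random probability measure $F$, whose law is the prior. We write $S(t)=F(t,\infty)$, so that $S(t-)=F[t,\infty)$, and $\mu=EF$ for the law of $X_1$. A sufficientness postulate declares some feature of the data irrelevant to some prediction. The fewer such judgements are needed to identify a class of priors, the more useful the postulate is.

**EXAMPLE 1.** Johnson's postulate says that the predictive probability of each category depends only on the sample size and the count of that category. With at least three categories it leads to the Dirichlet priors and their limits [Zabell (1982)]. In species sampling, priors are also classified through a single prediction, the probability that the next observation is of a new species [Bacallado, Battiston, Favaro and Trippa (2017)].

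For lifetimes, we shall see that this role can be played by the probability of a new minimum.

**DEFINITION 1** [Doksum (1974)]. The prior is *neutral to the right* (NTR) if, whenever $0<s_1<\dots<s_k$, the vector $(S(s_1),\dots,S(s_k))$ is distributed as $(U_1,U_1U_2,\dots,U_1\cdots U_k)$ for some independent $U_j$ with values in $[0,1]$.

Our starting point is the following result, in which $n_s$ and $m_s$ count the observations equal to $s$ and greater than $s$.

**THEOREM 1** [Walker and Muliere (1999)]. *A sequence is exchangeable with an NTR prior if and only if its predictive laws are product integrals*
$$P(X_{n+1}>t\mid X_1,\dots,X_n)=\prod_0^t\{1-\lambda_{ds}(n_s,m_s)\},\tag{1}$$
*where each $\lambda=\lambda_{ds}$ satisfies $\lambda(n,m)\{1-\lambda(n+1,m)\}=\{1-\lambda(n,m)\}\lambda(n,m+1)$.*

The identity for $\lambda$ expresses exchangeability. On the integers, Walker and Muliere obtain (1) from exchangeability and the postulate that the predictive probability of $k$ is a function of $(n_1,\dots,n_k,m_k)$.

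Other characterizations have followed. Dey, Erickson and Ramamoorthi (2003) use the way in which the posterior depends on the data. Mai, Schenk and Scherer (2016) and Sloot (2020), working with shock models, identify samples from these priors by a joint survival function that factorizes over its ordered arguments. This amounts to using (1) only for $t$ below the sample minimum; see Lemma 3. In the homogeneous case, where $-\log S$ is a subordinator, Gnedin and Pitman (2005) characterize the ranks by a regeneration property, and Dempsey and McCullagh (2017) characterize the sequence by a Markov property of the risk set. All these results require exact identities for entire distributions. Our postulate concerns one event and is only asymptotic.

Let $M_n=\min(X_1,\dots,X_n)$, and call $X_{n+1}$ a *record* if $X_{n+1}<M_n$. For $n\ge d$ put
$$\Delta_n(d)=E\bigl|P(X_{n+1}<M_n\mid M_1,\dots,M_n)-P(X_{n+1}<M_n\mid M_d,\dots,M_n)\bigr|.\tag{2}$$
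Call a sequence $(c_n)$ *negligible* if $|c_n|^{1/n}\to0$.

**DEFINITION 2.** The *record postulate* (R) holds if $(\Delta_n(d))_{n\ge d}$ is negligible for each fixed $d$.

For instance, (R) holds if $(M_n)$ is a Markov chain of any finite order. It also holds if the probability of a record depends arbitrarily on $M_{j_n},\dots,M_n$, where $j_n\to\infty$ as slowly as we please. It does not prescribe where a record will fall, nor the predictive law on $[M_n,\infty)$.

We say that the prior has *no gaps* if $F(t,s]>0$ a.s. on $\{S(s)>0\}$ whenever $\mu(t,s]>0$. That is, the sequence never passes over an interval of positive prior probability without visiting it. Dirichlet processes, for example, have no gaps. We also write
$$r_n(x)=P(X_{n+1}<x\mid X_1=M_n=x),$$
which is defined for $\mu$-almost every $x$ under any prior.

We prove that a prior on the integers with no gaps is NTR if and only if (R) holds (Theorem 2). On $(0,\infty)$, a prior with no gaps is NTR if and only if (R) holds and the $r_n$ have versions with right limits (Theorem 3). Theorem 1 needs no such side conditions, but examples show that (R) does, and that the rate in (R) cannot be relaxed to any fixed geometric rate.

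The side conditions disappear when (R) is imposed on lifetimes censored by an independent continuous variable with full support. Corollary 1 characterizes *all* NTR priors in this way. For exchangeable sequences it contains the sufficiency part of Theorem 1, since (1) gives $\Delta_n(d)=0$ for the censored times.

Lastly, Rényi (1962) showed that the record indicators of a continuous iid sequence are independent. Theorem 4 determines the ranks of all exchangeable sequences with this property.

Section 2 contains the basic lemmas and the discrete case, Section 3 treats $(0,\infty)$, and Section 4 treats ranks.

## 2. Characterization in the discrete case.

Lemmas 1–4 do not use discreteness, and we state them in general for later use.

**LEMMA 1.** *Let $\nu$ be a probability measure on $(0,1]$ and $\sigma\le\nu$ a nonnegative measure, with moments $\nu_n$ and $\sigma_n$. Suppose that, for some numbers $\rho_n$, both $e_n=\sigma_n-\rho_n\sigma_{n-1}$ and $f_n=\nu_n-\rho_n\nu_{n-1}$ are negligible. Then $\sigma=\gamma\nu$ for a constant $\gamma$.*

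**PROOF.** Choose $c>0$ with $\nu[c,1]\ge c$, so that $\nu_n\ge c^{n+1}$. The ratios $\gamma_n=\sigma_n/\nu_n$ lie in $[0,1]$, and
$$\gamma_n-\gamma_{n-1}=(e_n-\gamma_{n-1}f_n)/\nu_n$$
is negligible. Hence $\gamma_n$ has a limit $\gamma$, and $\gamma_n-\gamma$ is negligible. So are the moments $\tau_n$ of the signed measure $\tau=\sigma-\gamma\nu$.

Let $h$ be continuous on $[0,1]$ and vanish on $[0,\eta]$, where $\eta>0$. Its Bernstein polynomial is $B_Nh(w)=\sum_k\binom Nk\delta_kw^k$, where $\delta_k$ is the $k$th forward difference of $h$ at $0$ with step $1/N$. We have $|\delta_k|\le2^k\|h\|_\infty$, and $\delta_k=0$ for $k\le\eta N$. Therefore
$$\Bigl|\int B_Nh\,d\tau\Bigr|\le3^N\|h\|_\infty\sup_{k>\eta N}|\tau_k|\to0 .$$
Since $B_Nh\to h$ uniformly, $\int h\,d\tau=0$. Thus $\tau$ vanishes on $(0,1]$. □

When $S(x-)>0$, let $F_x$ be $F$ conditioned on $[x,\infty)$. Put
$$X=X_1,\qquad W=S(X-),\qquad G=F_X,\qquad \nu_n(x)=E(W^n\mid X=x).$$
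Then $W>0$ a.s. and $r_n=1-\nu_n/\nu_{n-1}$.

Let $B$ be a Borel set of samples of size $n$, all of which first attain their minimum at the same index $i$. Conditioning on $F$ and $X_i$ shows that, for $j\ge0$ and measurable $f\ge0$,
$$E\bigl[f(M_n);\,(X_1,\dots,X_n)\in B,\ M_{n+j}=M_n\bigr]=E\bigl[f(X)W^{n+j-1}\psi_B(X,G)\bigr].\tag{3}$$
Here $\psi_B(x,G)\in[0,1]$ is the $G^{\otimes(n-1)}$-measure of the section of $B$ at $x_i=x$.

**LEMMA 2.** *The following are equivalent:*

(i) *the postulate* (R) *holds;*

(ii) *$W$ and $G$ are conditionally independent given $X$;*

(iii) *$P(X_{n+1}<M_n\mid X_1,\dots,X_n)=r_n(M_n)$ a.s. for every $n$.*

*They imply that, for $n\ge1$ and every measurable $\psi\ge0$,*
$$E\int S(x-)^n\psi(x,F_x)F(dx)=E\int\{1-r_n(x)\}S(x-)^{n-1}\psi(x,F_x)F(dx).\tag{4}$$

**PROOF.** Assume (i). Fix $u_1\ge\dots\ge u_d>0$, and put
$$Q(G)=\prod_{i\le d}G(u_i,\infty),\qquad \sigma_n(x)=E\{W^nQ(G)\mid X=x\}.$$
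For $n>d$, choose a Borel function of $(M_{d+1},\dots,M_n)$ that is a version of $P(X_{n+1}\ge M_n\mid M_{d+1},\dots,M_n)$, and let $\rho_n(x)$ be its value at $(x,\dots,x)$. If $A\in\sigma(M_1,\dots,M_n)$ and $A\subset\{M_{d+1}=M_n\}$, then
$$\bigl|P(A,\,X_{n+1}\ge M_n)-E[\rho_n(M_n);A]\bigr|\le\Delta_n(d+1).\tag{5}$$
For Borel $D\subset(0,u_d]$, take
$$A_n=\{M_i>u_i\text{ for }i\le d,\ M_{d+1}\in D,\ M_n=M_{d+1}\}.$$
This event says that $X_i>u_i$ for $i\le d$, that $X_{d+1}\in D$, and that $X_j\ge X_{d+1}$ for $d+1<j\le n$. Thus $P(A_n)=\int_D\sigma_{n-1}\,d\mu$, and $A_n\cap\{X_{n+1}\ge M_n\}=A_{n+1}$. Since $D$ is arbitrary, (5) gives
$$\int_{(0,u_d]}|\sigma_n-\rho_n\sigma_{n-1}|\,d\mu\le2\Delta_n(d+1).$$
The events $\{M_1\in D,\ M_n=M_1\}$ give the same bound for $\nu_n-\rho_n\nu_{n-1}$.

Now $\sum_nK^n\Delta_n(d+1)<\infty$ for every integer $K$. Hence both integrands are negligible for $\mu$-almost every $x\le u_d$. Apply Lemma 1 to the conditional law of $W$ given $X=x$ and the measure $E[Q(G);W\in\cdot\mid X=x]$. We obtain
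$$E\{Q(G)\mid X,W\}=E\{Q(G)\mid X\}\tag{6}$$
on $\{X\le u_d\}$. On $\{u_{j+1}<X\le u_j\}$ the product $Q(G)$ reduces to its first $j$ factors, and on $\{X>u_1\}$ it equals 1. So (6) holds a.s. The functions $Q$ form a multiplicative class that generates the $\sigma$-field on probability measures, and the monotone class theorem gives (ii).

Under (ii),
$$E[W^n\psi(X,G)]=E[\nu_n(X)\psi(X,G)]=E[\{1-r_n(X)\}W^{n-1}\psi(X,G)],$$
which is (4). Combining this with (3) gives (iii). Finally, (iii) gives $\Delta_n(d)=0$. □

Call a half-line $L=(t,\infty)$ or $[t,\infty)$ *neutral* if, for each $n$, there is a constant $c_n$ such that
$$P\{(X_1,\dots,X_n)\in B,\ X_{n+1}\in L\}=c_nP\{(X_1,\dots,X_n)\in B\}\quad\text{for all Borel }B\subset L^n.\tag{7}$$
It suffices to check (7) for the sets $B=L^n\cap\prod_i(u_i,\infty)$ with rational $u_i\ge0$. If the $L_k$ are neutral and $\mu(L_k\triangle L)\to0$, then $L$ is neutral, as one sees by passing to a subsequence along which the constants converge.

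Put $a_n(t)=ES(t)^n$, $a_0=1$ and $g_n=a_n/a_{n-1}$, with $0/0=0$. The next lemma is essentially the characterization of Mai, Schenk and Scherer (2016) and Sloot (2020). We prove it in a form that allows fixed atoms and allows $S$ to vanish.

**LEMMA 3.** *The following are equivalent:*

(i) *the prior is NTR;*

(ii) *$(t,\infty)$ is neutral for every $t>0$;*

(iii) *for all $n$ and all $t_1\ge\dots\ge t_n\ge0$,*
$$P(X_1>t_1,\dots,X_n>t_n)=\prod_{i=1}^ng_i(t_i).\tag{8}$$

*In this case* (R) *holds with $\Delta_n(d)=0$, and $r_n(x)=1-g_{n+1}(x-)$ is nondecreasing.*

**PROOF.** For $L=(t,\infty)$ the constant in (7) can only be $g_{n+1}(t)$, unless $\mu(L)=0$. So (ii) gives (iii) by induction on $n$. Conversely, (iii) and exchangeability give (7) for products of half-lines, and hence (ii).

Fix $0=s_0<s_1<\dots<s_k$, and suppose that independent variables $U_j\in[0,1]$ satisfy
$$a_n(s_j)=a_n(s_{j-1})\,EU_j^n,\qquad n\ge1.\tag{9}$$
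For integers $l_j\ge0$ put $N_j=l_j+\dots+l_k$ and $N_{k+1}=0$. Then
$$E\prod_j(U_1\cdots U_j)^{l_j}=\prod_jEU_j^{N_j}=\prod_j\frac{a_{N_j}(s_j)}{a_{N_{j+1}}(s_j)}.\tag{10}$$
The last expression is the right side of (8) with $s_j$ repeated $l_j$ times. The variables in Definition 1 satisfy (9), so (i) implies (iii).

Assume (iii), and write $s=s_{j-1}$. If $a_1(s)=0$, take $U_j=0$. Otherwise let $R=S(s_j)/S(s)$ on $\{S(s)>0\}$. By (8),
$$E[S(s)^{n+l}R^n;\,S(s)>0]=\frac{a_n(s_j)}{a_n(s)}\,ES(s)^{n+l},\qquad n\ge1,\ l\ge0.$$
Finite measures on $(0,1]$ are determined by their moments, so $E\{R^n\mid S(s)\}=a_n(s_j)/a_n(s)$ on $\{S(s)>0\}$. Give $U_j$ the law of $R$ given $S(s)>0$, and take the $U_j$ independent. Then (9) holds. By (8) and (10), the two bounded vectors in Definition 1 have the same mixed moments, which proves (i).

By (9), each $g_n$ is nonincreasing. By (ii), $P(X_{n+1}>t\mid X_1,\dots,X_n)=g_{n+1}(t)$ a.s. on $\{M_n>t\}$. Letting rational $t$ increase to $M_n$ gives the last assertion. □

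**LEMMA 4.** *If* (R) *holds and $F\{x\}>0$ a.s. on $\{S(x)>0\}$, then $[x,\infty)$ is neutral.*

**PROOF.** The hypothesis implies that $F\{x\}>0$ a.s. on $\{S(x-)>0\}$. For Borel $B\subset[x,\infty)^n$ take
$$\psi(y,G)=1(y=x)\,G^{\otimes n}(B)/G\{x\},$$
with $\psi=0$ if $G\{x\}=0$. Since $F\{x\}=S(x-)F_x\{x\}$, identity (4) becomes
$$E[S(x-)F^{\otimes n}(B)]=\{1-r_n(x)\}\,EF^{\otimes n}(B),$$
which is (7). □

**THEOREM 2.** *Let the $X_i$ take values in $\{1,2,\dots\}$, and suppose that the prior has no gaps. Then the prior is NTR if and only if* (R) *holds.*

**PROOF.** Necessity is part of Lemma 3. Assume (R). If $\mu(t,\infty)=0$, then $(t,\infty)$ is trivially neutral. Otherwise let $k$ be the least integer greater than $t$ with $\mu\{k\}>0$. As there are no gaps, Lemma 4 shows that $[k,\infty)$ is neutral. It differs from $(t,\infty)$ by a $\mu$-null set, so Lemma 3 applies. □

**REMARK 1.** The record probabilities then determine all the other predictions. Suppose that $\mu$ charges every positive integer. By Lemma 3,
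$$a_n(k)=\mu(k,\infty)\prod_{j=1}^{n-1}\{1-r_j(k+1)\}.$$
By (9), the random hazard $V_k$ at $k$ has $E(1-V_k)^n=a_n(k)/a_n(k-1)$. These moments give the function $\lambda_k(n,m)=E[V_k^{n+1}(1-V_k)^m]/E[V_k^n(1-V_k)^m]$ of Walker and Muliere (1999).

**REMARK 2.** The rate in (R) is sharp. Fix $\varepsilon\in(0,1)$ and let $V$ be uniform on $\{1/3,2/3\}$. According to an independent fair coin, set $U=1/2$ or $U=\varepsilon V/2$. Let $F$ give masses $1-U$, $UV$ and $U(1-V)$ to the points $1,2,3$. There are no gaps, and the prior is not NTR because $S(1)=U$ and $S(2)/S(1)=1-V$ are dependent.

If $M_n=2$, the likelihood is $U^n$ times a function of $V$, so the posterior probability of $U\ne1/2$ is at most $\varepsilon^n$. The probability of a record is then within $\varepsilon^n/2$ of $1/2$, whatever the sample. If $M_n=1$ or $M_n=3$, that probability depends only on $n$ and $M_n$. Hence $\Delta_n(d)\le\varepsilon^n$ for all $n\ge d$.

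The absence of gaps is also needed. Let $F$ be, with equal probabilities, uniform on $\{1,2,3\}$ or concentrated at 3. Then $G$ is a function of $X$, so (R) holds by Lemma 2. But $S(1)$ and $S(2)/S(1)$ are dependent.

## 3. Characterization in the continuous case.

Lemma 2 gives independence only at a point drawn from $F$. When $F$ has jumps at random places, this point is typically one of them, and the argument of Lemma 4 is not available. We pass to nonrandom points by choosing the weight $\psi$ in (4) suitably, in two different ways.

**LEMMA 5.** *Assume* (R). *Let $t>0$ be such that, for every $s>t$, $F(t,s]>0$ a.s. on $\{S(s)>0\}$. If each $r_n$ has a right limit at $t$, then $(t,\infty)$ is neutral.*

**PROOF.** Fix $u_1,\dots,u_n>t$ and $s\in(t,\min_iu_i]$, and put $T=\prod_iS(u_i)$. For $t<x\le s$ and $G(s,\infty)>0$ define
$$w_N(x,G)=\int_0^1\frac{N\,G(s,\infty)^N}{\{G(x,\infty)+\theta G\{x\}\}^{N+1}}\,d\theta,$$
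and put $w_N=0$ otherwise. Let $\xi_N(dx)=w_N(x,F_x)F(dx)/S(x-)$, a random measure on $(t,s]$.

Under $F(dx)\,d\theta$ the variable $y=S(x)+\theta F\{x\}$ is uniform on $(0,1)$, and $t<x\le s$ corresponds to $S(s)<y<S(t)$ up to a null set. Hence, on $\{S(s)>0\}$,
$$\xi_N(t,s]=\int_{S(s)}^{S(t)}N\,S(s)^Ny^{-N-1}\,dy=1-\{S(s)/S(t)\}^N.$$
By hypothesis this increases to 1 a.s. on $\{T>0\}$ as $N\to\infty$.

Apply (4) with $\psi(x,G)=w_N(x,G)\prod_iG(u_i,\infty)$. Since $S(x-)^n\prod_iF_x(u_i,\infty)=T$ for $x\le s$, we get
$$E\Bigl[T\int S(x-)\,\xi_N(dx)\Bigr]=E\Bigl[T\int\{1-r_n(x)\}\,\xi_N(dx)\Bigr].$$
On $(t,s]$ we have $S(s)\le S(x-)\le S(t)$. Letting $N\to\infty$ therefore gives
$$E[TS(s)]\le\Bigl(1-\inf_{(t,s]}r_n\Bigr)ET,\qquad E[TS(t)]\ge\Bigl(1-\sup_{(t,s]}r_n\Bigr)ET.$$
Now let $s\downarrow t$ to obtain $E[TS(t)]=\{1-r_n(t+)\}ET$. By right continuity this extends to all $u_i\ge t$, which proves (7). □

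**LEMMA 6.** *Assume* (R). *Let $H$ be a nonrandom finite measure whose restriction to $\{x:S(x-)>0\}$ is a.s. absolutely continuous with respect to $F$. Then $[x,\infty)$ is neutral for $H$-almost every $x$.*

**PROOF.** Put
$$w(x,G)=\limsup_{k\to\infty}\frac{H[x,x+1/k)}{G[x,x+1/k)},$$
a ratio with zero denominator being read as 0.

Fix $F$, and let $\varphi$ be the density of the restricted $H$ with respect to $F$. Then $H[x,x+1/k)/F[x,x+1/k)\to\varphi(x)$ for $F$-almost every $x$. At atoms of $F$ this is immediate. Elsewhere it is Lebesgue's differentiation theorem, applied to $\varphi$ composed with the quantile function of $F$. Consequently, a.s.,
$$w(x,F_x)F(dx)=S(x-)H(dx).$$
Let $Q(G)=\prod_{i\le n}G(u_i,\infty)$, and apply (4) with $\psi(x,G)=1_D(x)w(x,G)Q(G)$. For every Borel set $D$,
$$\int_DE[S(x-)^{n+1}Q(F_x)]\,H(dx)=\int_D\{1-r_n(x)\}E[S(x-)^nQ(F_x)]\,H(dx),$$
where the terms with $S(x-)=0$ are zero. Outside one $H$-null set, the integrands agree for all $n$ and all rational $u_i\ge0$. This is (7) for $L=[x,\infty)$. □

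**THEOREM 3.** *Every NTR prior on $(0,\infty)$ satisfies* (R), *with nondecreasing $r_n$. Conversely,* (R) *implies that the prior is NTR under either of the following conditions:*

(A) *the prior has no gaps, and each $r_n$ has a version with a right limit at every $t>0$;*

(B) *there is a measure $H$ as in Lemma 6 such that $H(t,s]>0$ whenever $\mu(t,s]>0$.*

**PROOF.** The first statement is in Lemma 3. For the converse it suffices, by the same lemma, to show that $(t,\infty)$ is neutral whenever $t>0$ and $\mu(t,\infty)>0$. Put $t^*=\inf\{s>t:\mu(t,s]>0\}$, so that $\mu(t,t^*)=0$. There are two cases:

(a) $t^*>t$ and $\mu\{t^*\}>0$;

(b) $\mu(t,t^*]=0$, and $\mu(t^*,s]>0$ for every $s>t^*$.

Assume (A). In case (a) we have $F(t,t^*]=F\{t^*\}$ a.s., so Lemma 4 applies at $t^*$ and $[t^*,\infty)$ is neutral. In case (b), Lemma 5 shows that $(t^*,\infty)$ is neutral. In each case the neutral half-line differs from $(t,\infty)$ by a $\mu$-null set.

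Assume (B). Let $s_k=t^*$ in case (a) and $s_k=t^*+1/k$ in case (b). Then $\mu(t,s_k]>0$ and $\mu(t,s_k)\to0$. Since $H(t,s_k]>0$, Lemma 6 provides $x_k\in(t,s_k]$ with $[x_k,\infty)$ neutral. As $\mu(t,x_k)\to0$, the half-line $(t,\infty)$ is neutral. □

Condition (B) asks nothing of the $r_n$, and random censoring produces it automatically.

**COROLLARY 1.** *Let $C_1,C_2,\dots$ be iid and independent of $(X_i)$, with a continuous law $H$ that charges every open subinterval of $(0,\infty)$. The prior of $(X_i)$ is NTR if and only if the sequence $Y_i=\min(X_i,C_i)$ satisfies* (R).

**PROOF.** The sequence $(Y_i)$ is exchangeable, with directing measure $F'$ given by $S'(t)=S(t)H(t,\infty)$. Passing from $(X_i)$ to $(Y_i)$ multiplies both sides of (8) by $\prod_iH(t_i,\infty)>0$. So one prior is NTR if and only if the other is.

Moreover $F'(dx)\ge S(x)H(dx)$, and $S(x)>0$ at all but at most one point of $\{x:S'(x-)>0\}$. Since $H$ is continuous, $F'$ satisfies (B). Theorem 3 completes the proof. □

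**REMARK 3.** Under (A) or (B), it follows that the prior is NTR as soon as $(M_n)$ is a Markov chain of some finite order. Conversely, (8) shows that under any NTR prior $(M_n)$ is a Markov chain of order one.

**REMARK 4.** Neither half of (A) can be omitted.

First let $X_i=\theta+E_i$, where $\theta,E_1,E_2,\dots$ are independent unit exponentials. Then $G$ is a function of $X$, so (R) holds. Given $X=x$, the variable $\theta$ is uniform on $(0,x)$. Thus $\nu_n(x)=x^{-1}\int_0^xe^{-ny}dy$, and each $r_n$ is continuous. However, for $x>t$,
$$P(X_2\le t\mid X_1=x)=x^{-1}\int_0^t(1-e^{-y})\,dy.$$
This depends on $x$, so the prior is not NTR. Here the prior has gaps.

Next let $F$ equal $F^{(1)}$ or $F^{(2)}$ with equal probabilities, where these are mutually singular laws that both charge every open interval. There are no gaps. Since $X$ determines $F$, (R) holds. Choose $t$ with $F^{(1)}(t,\infty)\ne F^{(2)}(t,\infty)$. Then $P(X_2>t\mid X_1)$ takes two values on $\{X_1>t\}$, so the prior is not NTR.

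## 4. Characterization in the case of ranks.

We now discard the values of the records and keep only their times. Put $I_1=1$ and $I_n=1(X_n<M_{n-1})$ for $n\ge2$, and define
$$\Delta_n^*(d)=E\bigl|P(I_{n+1}=1\mid I_1,\dots,I_n)-P(I_{n+1}=1\mid I_d,\dots,I_n)\bigr|.$$

The *ranking* of $X_1,\dots,X_n$ is the partition of $\{1,\dots,n\}$ into blocks of tied observations, ordered from the lowest value upward. Its *type* is the sequence $\kappa=(\kappa_1,\kappa_2,\dots)$ of block sizes, a composition of $n$. By exchangeability, all rankings of type $\kappa$ have the same probability $p(\kappa)$.

For a composition $\pi=(\pi_1,\dots,\pi_k)$ of $n$, let $E_\pi$ be the event that the record times up to $n$ are exactly
$$n+1-\pi_1,\quad n+1-\pi_1-\pi_2,\quad\dots,\quad1.$$
If $N(\pi,\kappa)$ is the number of rankings of type $\kappa$ that imply $E_\pi$, then
$$P(E_\pi)=\sum_\kappa N(\pi,\kappa)p(\kappa).\tag{11}$$

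**LEMMA 7.** *The matrix $N$ is invertible. Hence the law of $(I_1,\dots,I_n)$ determines the law of the ranking.*

**PROOF.** The minimum is first attained at the last record time. So on $E_\pi$ the lowest block lies within the last $\pi_1$ indices, and $\kappa_1\le\pi_1$. If $\kappa_1=\pi_1$, the lowest block consists of all these indices, and deleting it gives
$$N(\pi,\kappa)=N\bigl((\pi_2,\dots),(\kappa_2,\dots)\bigr).$$
By induction, $N$ is triangular in the lexicographic order, with unit diagonal. □

Call a prior *homogeneous NTR* if $S=e^{-Z}$ for a nonzero subordinator $Z$, possibly killed. The rankings of samples from these priors are the regenerative compositions of Gnedin and Pitman (2005); see also James (2006). No condition on the support is needed in the next theorem.

**THEOREM 4.** *For an exchangeable sequence the following are equivalent:*

(i) *$(\Delta_n^*(d))_{n\ge d}$ is negligible for each $d$;*

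(ii) *$I_1,I_2,\dots$ are independent;*

(iii) *there is a homogeneous NTR prior whose samples have, for every $n$, the same law of rankings as $X_1,\dots,X_n$.*

*In this case*
$$P(I_n=1)=\frac{\alpha_n}{\alpha_1+\dots+\alpha_n},\qquad\alpha_n=E(1-V)^{n-1},\tag{12}$$
*for a random variable $V$ in $[0,1]$. This gives a one-to-one correspondence between the laws of the rankings that satisfy* (i)–(iii) *and all laws of $V$.*

**PROOF.** Clearly (ii) implies (i). Assume (i), and let $A$ be an event that fixes the values of $I_1,\dots,I_d$. Let $\nu$ be the law of $W$. By (3) there is a measure $\sigma\le\nu$ such that, for $n\ge d$,
$$P(A,\ I_{d+1}=\dots=I_n=0)=\sigma_{n-1},\qquad P(I_2=\dots=I_n=0)=\nu_{n-1}.$$
For $n>d$ put $\rho_n=P(I_{n+1}=0\mid I_{d+1}=\dots=I_n=0)$. As in (5), both $|\sigma_n-\rho_n\sigma_{n-1}|$ and $|\nu_n-\rho_n\nu_{n-1}|$ are at most $\Delta_n^*(d+1)$. Lemma 1 gives $\sigma=\gamma\nu$, so
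$$P(A,\ I_{d+1}=0)=\sigma_d=P(A)\,\nu_d/\nu_{d-1}.$$
Since $A$ and $d$ are arbitrary, (ii) follows.

Next consider a homogeneous NTR prior, with $Ee^{-aZ(t)}=e^{-t\Phi(a)}$ for $a>0$. Set $\Phi(0)=0$ and $\alpha_n=\Phi(n)-\Phi(n-1)$, so that $g_n(t)=e^{-\alpha_nt}$. By (8), $(M_n)$ has the law of the running minima of independent exponential variables with rates $\alpha_n$, a variable of rate zero being infinite. This is an $F^\alpha$-scheme [Nevzorov (2001)].

The minimum of two independent exponentials is independent of which one attains it. By induction, therefore, $M_n$ is exponential with rate $\Phi(n)$ and independent of $(I_1,\dots,I_n)$, and the $I_n$ are independent with $P(I_n=1)=\alpha_n/\Phi(n)$. Thus (iii) implies (ii).

For any $V$ in $[0,1]$, the function
$$\Phi(a)=E\bigl[\{1-(1-V)^a\}/V\bigr],\qquad a>0,\tag{13}$$
with the ratio read as $a$ at $V=0$, is the Laplace exponent of a subordinator. Its drift is $P(V=0)$, its killing rate is $P(V=1)$, and its Lévy measure is the image of $v^{-1}P(V\in dv)$, $0<v<1$, under $v\mapsto-\log(1-v)$. The increments of (13) are $\alpha_n=E(1-V)^{n-1}$. So every law of $V$ occurs in (12).

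It remains to deduce (iii) and (12) from (ii). Let $c_n=P(I_{n+1}=1)$, so that $c_0=1$ and $c_n\le1/(n+1)$. Adjoining a record to a ranking of type $\kappa$ produces a ranking of type $(1,\kappa)$. Independence and (11) therefore give
$$\sum_\kappa N(\pi,\kappa)\,p(1,\kappa)=c_n\sum_\kappa N(\pi,\kappa)\,p(\kappa)$$
for every composition $\pi$ of $n$. By Lemma 7, $p(1,\kappa)=c_np(\kappa)$. That is, $I_{n+1}$ is independent of the entire ranking of $X_1,\dots,X_n$.

For $j\ge1$ and $m\ge0$, let $q(j,m)$ be the probability that the lowest block among the first $n=j+m$ observations is $\{1,\dots,j\}$. Then $q(1,m)=c_m$. The next observation is below, equal to or above the minimum, and the independence just proved gives
$$(1-c_n)\,q(j,m)=q(j+1,m)+q(j,m+1).\tag{14}$$
Gnedin and Pitman (2005) and Dempsey and McCullagh (2017) derive this recursion assuming regeneration, and we follow their reduction of it to a moment problem.

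Define $\Phi_0=0$, $\Phi_1=1$, $\Phi_{n+1}=\Phi_n/(1-c_n)$ and $\alpha_n=\Phi_n-\Phi_{n-1}$. Put $D(j,m)=\Phi_{j+m}\,q(j,m)\ge0$. Then
$$D(1,m)=\alpha_{m+1},\qquad D(j+1,m)=D(j,m)-D(j,m+1),$$
the second identity by (14). Hence $(\alpha_{m+1})_{m\ge0}$ is completely monotone, with $\alpha_1=1$. Hausdorff's moment theorem gives $\alpha_{m+1}=E(1-V)^m$ for some $V$ in $[0,1]$. Since $c_{n-1}=\alpha_n/\Phi_n$, (12) holds.

The homogeneous NTR prior with exponent (13) has independent record indicators with these same probabilities. Lemma 7 now gives (iii). Finally, the record probabilities determine the $\alpha_n$, and hence the law of $V$. □

**REMARK 5.** The choice $V=0$ gives Rényi's probabilities $1/n$. The choice $V\sim\mathrm{beta}(1,\theta)$ gives $\alpha_n=\theta/(\theta+n-1)$, which corresponds to the homogeneous beta process. Conclusion (iii) concerns the rankings only and cannot be extended to $F$ itself, because a random increasing change of time leaves every $I_n$ unchanged. The record values used in Sections 2 and 3 are what fix the time scale.
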